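\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\MI}{MI}

\title{Same Functions, Logarithmic Dimension:\\
How the Normalization Gain Selects a Transformer's Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

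\begin{document}
\maketitle

\begin{abstract}
The gain of a Transformer's final normalization can be absorbed into the readout, so it adds no input--output functions. Without it, the optimal regularized representation of $K$ classes is a regular simplex of dimension $K-1$, the geometry known as neural collapse. We prove that a gain trained under the same weight decay changes this optimum completely. For weak decay, down to subpolynomial strength, every global minimizer concentrates its representation on $(c_*+o(1))\log K$ coordinates of the residual stream, with $c_*=1.889\ldots$ an explicit constant. These coordinates have asymptotically equal gains and magnitudes, and their number is independent of the available width. We also find the exact count under stronger decay and a logarithmic bound under all weaker decay.

The main tool is a sharp inequality for the information that a linear softmax receiver can extract from any representation, on any data distribution. We then study gradient flow. From every initialization it converges to a state in which each surviving gain belongs to a high-variance coordinate. If the producer can rotate its output at no cost, then for every positive weight decay and almost every initialization, at most $K-1$ gains survive and their coordinates are singular directions of the readout.
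\end{abstract}

\noindent\textbf{Keywords:} usable information, layer normalization, neural collapse, outlier dimensions, Transformer architecture, learning dynamics.

\section{Introduction}

Cut a Transformer just after its final normalization. A producer delivers a vector $h\in\R^d$ of norm at most one, and a receiver converts it into $K$ logits,
\[
h\longmapsto \sqrt d\,W\diag(g)\,h+b .
\]
Here $g$ is the normalization gain and $W$ is the readout. Only the product $W\diag(g)$ affects the output. A network with a trainable gain therefore computes the same functions as a network with $g$ fixed to one.

\citet{rosario2026} argues that such an equality of functions leaves the computational role of an internal state undetermined. That role also depends on how the state is presented and on what a restricted receiver can recover from it. The same work shows, in exactly solvable models, that training can change recoverability without losing information. This leads to a quantitative question about complete networks. Which presentation does a training objective select, and how strongly can the answer depend on a part of the architecture that the function class cannot see?

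Without a gain, the answer is neural collapse \citep{papyan2020}: the features of each class merge, and the $K$ class vectors form a regular simplex. \citet{sukenik2025} prove that this geometry is asymptotically globally optimal for deep regularized Transformers whose normalizations have no gain. The training objective can spread such a simplex over all coordinates. Trained Transformers, however, often develop a few coordinates of very large magnitude, associated with large normalization weights \citep{kovaleva2021}.

We determine the optimum when the gain is restored. Let $\lambda$ be the weight decay and put $\mu=\lambda\sqrt{K/d}$. Theorem~\ref{thm:dimension} shows that, for balanced classes with $K\to\infty$, $\mu\to0$ and $\log(1/\mu)=o(\log K)$, the optimal representation concentrates on $(1+o(1))r$ coordinates, where
\[
\boxed{\ r=\min\Bigl\{1.889\ldots\cdot\log K,\ \ \frac{0.2067\ldots}{\mu^2}\Bigr\}.\ }
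\]
Both constants come from the root of $t/(1+t)=-\log(1-t^2)$ in $(0,1)$. Features still merge within each class. The simplex is replaced by a code in exponentially fewer dimensions, and these dimensions are coordinate axes.

Other mechanisms are known to remove the simplex. It cannot fit when $K>d+1$ \citep{jiang2024}. In models with freely optimized features, several trainable layers can favor solutions of lower rank \citep{sukenik2024,garrod2024}; \citet{garrod2026} relate the bias of depth to softmax codes. Our result needs no extra layer and no shortage of width, and it gives the optimal dimension with its leading constant. The method also gives that constant for deep linear heads (Corollary~\ref{cor:deep}).

Part~\ref{part:capacity} proves the information inequality behind these results. It assumes no network or learning rule. Part~\ref{part:transformer} applies it to a PreNorm Transformer and then studies gradient flow.

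The sharp count concerns global and nearly global minimizers. It assumes a feed-forward layer wide enough to fit the data and a sufficiently small normalization stabilizer. The gradient-flow results need neither assumption, but do not assert convergence to a global minimizer. Throughout, weight decay acts on the gain; training recipes that exempt it are not covered. Logarithms are natural, and matrix norms are Frobenius norms.

\part{Usable Information at a Softmax Receiver}\label{part:capacity}

\section{Receivers and the capacity function}

Let $Y\in\{1,\dots,K\}$ be a label with entropy $H(Y)$, and let $h\in\R^d$ be square integrable. Their joint law is arbitrary. In particular, $Y$ may be a next token that the context does not determine.

\begin{definition}[Usable information]
A \emph{softmax receiver} is a matrix $A\in\R^{K\times d}$, with rows $a_k$, together with a bias $b\in\R^K$. Its logits are $z_k=\ip{a_k}{h}+b_k$. Its loss and its \emph{usable information} are
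\[
\cL=\E\Bigl[\log\sum_k e^{z_k}-z_Y\Bigr],\qquad \cU=H(Y)-\cL .
\]
\end{definition}

The supremum of $\cU$ over a receiver family containing the constant predictors is the $\mathcal V$-information of \citet{xu2020}. We bound $\cU$ through the coordinate statistics
\begin{equation}\label{eq:stats}
\sigma_j^2=\Var(A_{Yj}),\qquad s_j^2=\Var(h_j),\qquad c_j=\Cov(A_{Yj},h_j),\qquad v_j=\frac{\sigma_js_j+c_j}{2}.
\end{equation}
Thus $0\le v_j\le\sigma_js_j$. The bound uses the \emph{capacity function}
\begin{equation}\label{eq:psi}
\boxed{\ \psi(v)=\min_{0\le t<1}\Bigl\{v(1-t)-\tfrac12\log(1-t^2)\Bigr\},\qquad v\ge0.\ }
\end{equation}

\begin{lemma}[Preferred scale]\label{lem:psi}
The function $\psi$ is continuous, increasing and concave, and $\psi(v)\le v$. For $0<p<1$, the ratio $\psi(v)/v^p$ tends to zero at $0$ and at $\infty$, and it has a unique maximizer $v^{(p)}$.
\end{lemma}

\begin{proof}
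The minimizing $t$ solves $v=t/(1-t^2)$ and increases continuously with $v$. Since $\psi'(v)=1-t$, the function is increasing and concave. The choice $t=0$ gives $\psi(v)\le v$. For $v\ge1$, the choice $t=1-1/v$ gives $\psi(v)\le1+\frac12\log v$. These bounds prove the two limits.

The critical-point equation $v\psi'(v)=p\psi(v)$ becomes
\[
(1-p)\frac{t}{1+t}+\frac p2\log(1-t^2)=0 .
\]
Its left side is strictly concave, vanishes at $0$ with positive slope, and tends to $-\infty$ at $1$. It therefore has exactly one root in $(0,1)$.
\end{proof}

For $p=2/3$, denote the root by $t_*$, and put $v_*=v^{(2/3)}$, $\psi_*=\psi(v_*)$ and $\kappa=\psi_*/v_*^{2/3}$. Numerically,
\[
t_*\approx0.5453,\qquad v_*\approx0.7760,\qquad \psi_*\approx0.5293,\qquad \kappa\approx0.6268 .
\]
The lemma and its critical-point equation give
\begin{equation}\label{eq:star}
\psi(v)\le\kappa v^{2/3},\qquad v_*(1-t_*)=\tfrac23\psi_* .
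\end{equation}

\section{A sharp capacity inequality}

\subsection{The upper bound}

\begin{theorem}[Capacity of a softmax receiver]\label{thm:capacity}
For every joint law of $(Y,h)$ and every softmax receiver,
\begin{equation}\label{eq:capacity}
\boxed{\ \cU\le\sum_{j=1}^d\psi(v_j)\le\sum_{j=1}^d\psi(\sigma_js_j).\ }
\end{equation}
\end{theorem}

\begin{proof}
The second inequality follows from monotonicity. Both sides of the first are continuous under $L^2$ approximation of $h$. We may therefore assume that $Z=(Y,h)$ has finitely many atoms, with masses $\omega_i>0$. The proof couples $Z$ to a second copy whose label the receiver tends to confuse with $Y$.

\emph{A common vector for producer and receiver.} If $\sigma_js_j>0$, set
\[
\xi_j=\frac{\sqrt{\sigma_js_j}}2\left(\frac{A_{Yj}-\E A_{Yj}}{\sigma_j}+\frac{h_j-\E h_j}{s_j}\right),
\]
and otherwise set $\xi_j=0$. Then $\E\xi_j^2=v_j$. For two atoms $Z,Z'$, the inequality $xy\le(x+y)^2/4$ in each coordinate gives
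\begin{equation}\label{eq:polar}
\ip{a_Y-a_{Y'}}{h-h'}\le|\xi-\xi'|^2 .
\end{equation}

\emph{The coupling.} Let $\cK(x,x')=e^{-|x-x'|^2/2}$. Write $\xi^{(i)}$ for the value of $\xi$ at atom $i$, and $\cK_{il}=\cK(\xi^{(i)},\xi^{(l)})$. The function
\[
u\longmapsto\tfrac12\sum_{i,l}\omega_i\omega_l\cK_{il}e^{u_i+u_l}-\sum_i\omega_iu_i
\]
is coercive, because it is at least $\sum_i(\frac12\omega_i^2e^{2u_i}-\omega_iu_i)$. At a minimizer, $f_i=e^{u_i}$ satisfies $f_i\sum_l\cK_{il}f_l\omega_l=1$. Hence
\[
\pi_{il}=\omega_i\omega_lf_if_l\cK_{il}
\]
is a symmetric law for a pair $(Z,Z')$ with both marginals $\omega$. Its mutual information is
\begin{equation}\label{eq:mi}
\MI(Z;Z')=2\E\log f-\tfrac12\E|\xi-\xi'|^2 .
\end{equation}

Gibbs' inequality says that $\log\sum_ke^{z_k}\ge\sum_kq_kz_k+H(q)$ for every probability vector $q$. Apply it with $q$ the law of $Y'$ given $Z$, and average. The biases cancel because $Y$ and $Y'$ have the same law. Using symmetry of $\pi$ and data processing,
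\begin{align*}
\cL&\ge\E\ip{a_{Y'}-a_Y}{h}+H(Y'\mid Z)\\
&\ge-\tfrac12\E\ip{a_Y-a_{Y'}}{h-h'}+H(Y)-\MI(Z;Z').
\end{align*}
Equations \eqref{eq:polar} and \eqref{eq:mi} now imply
\begin{equation}\label{eq:logf}
\cU\le2\E\log f .
\end{equation}

\emph{Comparison with a Gaussian.} The form $\mathcal E(\alpha,\nu)=\iint\cK\,d\alpha\,d\nu$ is positive semidefinite on finite signed measures. The measure $\alpha=\sum_i\omega_if_i\delta_{\xi^{(i)}}$ has $\mathcal E(\alpha,\alpha)=1$. Fix numbers $t_j\in[0,1)$. Let $\nu$ be the centered Gaussian law with independent coordinates of variances $t_j/(1-t_j)$. Gaussian integration gives
\[
\int\cK(x,\cdot)\,d\nu=\prod_j\sqrt{1-t_j}\;e^{-(1-t_j)x_j^2/2},
\qquad
\mathcal E(\nu,\nu)=\prod_j\sqrt{\frac{1-t_j}{1+t_j}} .
\]
Jensen's inequality and then Cauchy--Schwarz yield
\[
2\E\log f+\sum_j\bigl[\log(1-t_j)-(1-t_j)v_j\bigr]
\le2\log\mathcal E(\alpha,\nu)\le\log\mathcal E(\nu,\nu).
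\]
Therefore
\[
2\E\log f\le\sum_j\Bigl[v_j(1-t_j)-\tfrac12\log(1-t_j^2)\Bigr].
\]
Minimize over the $t_j$ and use \eqref{eq:logf}.
\end{proof}

The coupling is the matrix scaling of \citet{sinkhorn1964}. The number $\psi(v)$ is the entropic transport cost from a Gaussian of variance $v$ to itself, a special case of the formulas in \citet{janati2020}. Positive definiteness of the Gaussian kernel also underlies the uniformity theorem of \citet{wang2020} for contrastive features on a sphere. In Theorem~\ref{thm:capacity}, features and readout vectors need not agree, lie on a sphere, or be isotropic. This freedom lets the inequality decide how many coordinates an optimum uses.

\subsection{Random codes attain the bound}

The matching construction is a random spherical code, as in \citet{shannon1959}.

\begin{proposition}[Attainment]\label{prop:code}
Let $r\ge1$ be an integer, $v>0$ and $d\ge r+4$. There are unit vectors $u_1,\dots,u_K\in\mathbf1^\perp$, supported on the first $r+4$ coordinates, such that $h=u_Y$, $a_k=rv\,u_k$ and $b=0$ give
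\begin{equation}\label{eq:code}
\cL\le\log\Bigl(1+K\sqrt{r+3}\;e^{-r\psi(v)}\Bigr),
\qquad
\sum_j|A_{\cdot j}|\le rv\sqrt{K(r+4)} .
\end{equation}
\end{proposition}

\begin{proof}
Draw the $u_k$ independently and uniformly from the unit sphere of the indicated subspace, which has dimension $r+3$. The inner product of two of them has density $C_r(1-x^2)^{r/2}$ on $(-1,1)$, where
\[
C_r=\frac{\Gamma((r+3)/2)}{\sqrt\pi\,\Gamma((r+2)/2)}\le\tfrac12\sqrt{r+3}.
\]
Since $v(1-x)-\frac12\log(1-x^2)\ge\psi(v)$ throughout $(-1,1)$,
\[
\E e^{-rv(1-\ip{u_1}{u_2})}\le\sqrt{r+3}\;e^{-r\psi(v)} .
\]
The loss on label $y$ is $\log(1+\sum_{k\ne y}e^{-rv(1-\ip{u_k}{u_y})})$. By Jensen's inequality, the first bound in \eqref{eq:code} holds on average over the code, and hence for some code. The second follows from Cauchy--Schwarz and $\|A\|=rv\sqrt K$.
\end{proof}

Take uniform labels with $\log K\ge r\psi(v)$, and let $r\to\infty$. The code has $\cU\ge(1-o(1))r\psi(v)$. It also has $\sum_j\sigma_js_j\le rv$, so concavity bounds the right side of \eqref{eq:capacity} by $(r+4)\psi(v)$. The capacity inequality is thus asymptotically tight at every scale $v$.

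\part{Learned Dimension in Normalized Transformers}\label{part:transformer}

\section{The final interface of a PreNorm Transformer}

\subsection{Architecture and objective}

We use the PreNorm blocks of \citet{xiong2020}, in the form specified by \citet{rosario2026}. The input is a sum of token and position embeddings. Each of one or more blocks computes
\[
U=H+\mathrm{Att}(\mathrm{LN}(H)),\qquad H^+=U+\mathrm{FFN}(\mathrm{LN}(U)).
\]
Attention uses softmax heads, and the last position may attend to every position. Each FFN has one hidden layer. The internal normalizations have trainable gains and shifts, and all normalizations have stabilizer $\varepsilon>0$. Collect all embedding and block parameters in $\theta$.

If $x$ is the final state at the last position, the representation and receiver are
\[
h=\frac{\Pi x}{\sqrt{|\Pi x|^2+d\varepsilon}},\qquad A=\sqrt d\,W\diag(g).
\]
Here $\Pi$ is the centering projection for LayerNorm and the identity for RMSNorm. Thus $|h|\le1$, and $\sqrt d\,h$ is the usual normalized vector. A final shift would only change $b$, so we omit it.

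Expectations are taken over a finite training set in which every class occurs. One coefficient $\lambda>0$ penalizes every parameter except the output bias:
\begin{equation}\label{eq:J}
\boxed{\ \cJ=\cL+\frac\lambda2\bigl(\|W\|^2+|g|^2+|\theta|^2\bigr).\ }
\end{equation}
Adding a constant to all entries of $b$ does not change $\cJ$. Once $\sum_kb_k$ is fixed, its sublevel sets are compact. Indeed, the penalty bounds $W,g,\theta$, and the loss on class $k$ then bounds $\max_lb_l-b_k$. In particular, global minimizers exist.

\subsection{The gain imposes a two-thirds law}

Let $\rho$ be the largest class frequency, and define
\[
\mu=\frac{\lambda}{\sqrt{d\rho}},\qquad P=\frac{\lambda}{2\mu}\bigl(\|W\|^2+|g|^2\bigr).
\]
The receiver's penalty is $\mu P$. For balanced classes, $\mu=\lambda\sqrt{K/d}$.

Write $w_j$ for column $j$ of $W$. When $P>0$, put
\[
x_j=\frac{|w_j|^2+g_j^2}{\|W\|^2+|g|^2},\qquad q_j=\E h_j^2,\qquad
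m_j=\frac{2x_j+q_j}3,\qquad \alpha_j=\bigl(\E A_{Yj}^2\bigr)^{1/2}.
\]
So $x_j$ is coordinate $j$'s share of the penalty, $q_j$ is its share of the feature energy, and $\sum_jm_j\le1$.

\begin{proposition}[Two-thirds law]\label{prop:twothirds}
For every producer with $|h|\le1$,
\[
\boxed{\ \cU\le\kappa P^{2/3}.\ }
\]
\end{proposition}

\begin{proof}
If $P=0$, then $A=0$ and $\cU\le0$. Otherwise,
\begin{equation}\label{eq:balance}
\mu\sigma_j\le\mu\alpha_j\le\lambda|g_j||w_j|\le\tfrac\lambda2\bigl(g_j^2+|w_j|^2\bigr)=\mu Px_j .
\end{equation}
Together with \eqref{eq:star} and the weighted arithmetic--geometric mean inequality, this gives
\begin{equation}\label{eq:chain}
\psi(v_j)\le\kappa v_j^{2/3}\le\kappa(\sigma_js_j)^{2/3}
\le\kappa\alpha_j^{2/3}q_j^{1/3}
\le\kappa P^{2/3}x_j^{2/3}q_j^{1/3}
\le\kappa P^{2/3}m_j .
\end{equation}
Sum over $j$ and apply Theorem~\ref{thm:capacity}.
\end{proof}

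Any matrix $A$ can be factored with $g_j^2=|w_j|^2=|A_{\cdot j}|/\sqrt d$. This \emph{balanced factorization} has penalty
\begin{equation}\label{eq:group}
\frac{\lambda}{\sqrt d}\sum_j|A_{\cdot j}| .
\end{equation}
That quadratic penalties on two factors give an $\ell^1$ penalty on their product is well known \citep{hoff2017}. Normalization supplies a third constraint, a shared budget for the $q_j$, and this produces the exponent $2/3$.

\subsection{The producer can present any code}

Call a network and training set \emph{admissible} if the $N$ training sequences are distinct, the classes are balanced, $d\ge3$, the FFN width is at least $N$, and the activation is ReLU or a real-analytic nonpolynomial function. The latter class includes GELU and SiLU.

\begin{lemma}[Realization at small cost]\label{lem:realize}
In an admissible setting, fix unit vectors $u_1,\dots,u_N\in\mathbf1^\perp$ and $\eta>0$. There is a parameter $\theta$ with $|\theta|\le\eta$ such that, for all sufficiently small $\varepsilon>0$, the representation of sequence $i$ is within $\eta$ of $u_i$ for every $i$.
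\end{lemma}

\noindent\emph{Proof in Appendix~\ref{app:realize}.}

\section{The gain selects a logarithmic number of coordinates}

\subsection{The dimension law}

In this subsection $K\to\infty$. The data, the network and $\lambda$ may all depend on $K$. We write $x\sim y$ when $x/y\to1$.

\begin{theorem}[Dimension law]\label{thm:dimension}
Consider admissible settings with $d\ge2\log K$, $\mu\to0$ and $\log(1/\mu)=o(\log K)$. Define
\begin{equation}\label{eq:r}
\boxed{\ r=\min\Bigl\{\frac{\log K}{\psi_*},\ \frac{(1-t_*)^2}{\mu^2}\Bigr\},\ }
\qquad
\cJ_*=\log K-\psi_*r+\mu v_*r^{3/2}.
\end{equation}
There are thresholds $\varepsilon_K>0$, depending on the setting, such that for stabilizers $\varepsilon\le\varepsilon_K$,
\[
\min\cJ=\cJ_*+o(\mu r^{3/2}).
\]
Take any parameters with $\cJ\le\cJ_*+o(\mu r^{3/2})$, for example global minimizers. Then $\cU\sim\psi_*r$, and there is a set $S$ of coordinates with the following properties.
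\begin{enumerate}[label=(\roman*)]
\item \emph{Dimension.} $|S|\sim r$.
\item \emph{Equal outliers.} Uniformly over $j\in S$,
\[
\E h_j^2\sim\frac1r,\qquad g_j^2\sim|w_j|^2\sim v_*\sqrt{\frac{rK}{d}} .
\]
\item \emph{Negligible remainder.}
\[
\sum_{j\notin S}\E h_j^2\to0,\qquad \sum_{j\notin S}\bigl(g_j^2+|w_j|^2\bigr)=o(|g|^2).
\]
\item \emph{Collapse within classes.} With $\Pi_S$ the projection onto the coordinates in $S$,
\[
\E\Bigl|h-\frac{\Pi_Sa_Y}{v_*r}\Bigr|^2\to0 .
\]
\end{enumerate}
The bound $\cJ\ge\cJ_*$, and the implication from $\cJ\le\cJ_*+o(\mu r^{3/2})$ to (i)--(iv), hold for every producer with $|h|\le1$.
\end{theorem}

\begin{proof}
The hypotheses give $r\to\infty$ and $\log(1/\mu)=o(r)$. Put $P_*=v_*r^{3/2}$ and $\cU_*=\psi_*r=\kappa P_*^{2/3}$. By \eqref{eq:star} and \eqref{eq:r},
\begin{equation}\label{eq:two}
\cU_*\le\log K,\qquad \mu P_*\le\tfrac23\,\cU_*,
\end{equation}
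and at least one of these is an equality.

\emph{Lower bound.} Let $y=P/P_*$. Proposition~\ref{prop:twothirds} and $\cL\ge0$ give
\[
\cJ\ge\bigl(\log K-\cU_*y^{2/3}\bigr)_++\mu P_*y .
\]
We claim that
\begin{equation}\label{eq:gap}
\cJ-\cJ_*\ge\mu P_*\,e(y),\qquad e(y)=y-\tfrac32y^{2/3}+\tfrac12 .
\end{equation}
Dropping the positive part gives $\cJ-\cJ_*\ge\cU_*(1-y^{2/3})+\mu P_*(y-1)$. This implies \eqref{eq:gap} if $y\le1$, or if $\mu P_*=\frac23\cU_*$. In the remaining case $y>1$ and $\cU_*=\log K$, so $\cJ-\cJ_*\ge\mu P_*(y-1)\ge\mu P_*e(y)$. The function $e$ is convex and nonnegative, and vanishes only at $1$.

\emph{Upper bound.} Apply Proposition~\ref{prop:code} with $v=v_*$ and the integer
\[
r'=\Bigl\lceil r+\frac{\log(1/\mu)+\log r}{\psi_*}\Bigr\rceil\sim r .
\]
For large $K$ we have $\sqrt{r'+3}\le r$. Also $r'+4\le d$, since $1/\psi_*<2$. The code satisfies
\[
\cL\le\log\bigl(1+\mu Ke^{-\cU_*}\bigr)\le\log K-\cU_*+\mu,
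\]
where the last step uses $Ke^{-\cU_*}\ge1$. By \eqref{eq:code} and \eqref{eq:group}, its balanced factorization costs at most $\mu v_*r'\sqrt{r'+4}\sim\mu P_*$. For small enough $\varepsilon$, Lemma~\ref{lem:realize} realizes the code with an additional objective cost of at most $\mu$. Since $\mu=o(\mu P_*)$, this proves the formula for $\min\cJ$.

\emph{Near equality.} Suppose $\cJ\le\cJ_*+o(\mu P_*)$. Then \eqref{eq:gap} forces $P\sim P_*$. Consequently,
\[
\cU\ge\log K-\cJ+\mu P\ge\cU_*-o(\mu P_*)=(1-o(1))\,\cU_* .
\]
Proposition~\ref{prop:twothirds} supplies the reverse bound, so $\cU\sim\cU_*\sim\kappa P^{2/3}$.

Let $\zeta_j\in[0,1]$ be the ratio of the first term of \eqref{eq:chain} to the last, with $\zeta_j=0$ if $m_j=0$. Theorem~\ref{thm:capacity} gives $\sum_jm_j\zeta_j\ge1-\delta^2$ for some positive $\delta\to0$. Define
\[
S=\{j:\zeta_j\ge1-\delta\}.
\]
Since $\sum_jm_j\le1$, we have $\sum_jm_j(1-\zeta_j)\le\delta^2$. Hence
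\begin{equation}\label{eq:mass}
\sum_{j\notin S}m_j\le\delta,\qquad \sum_{j\in S}m_j\to1 .
\end{equation}

For $j\in S$, the ratio of any two consecutive terms of \eqref{eq:chain} is at least $1-\delta$. Reading the five inequalities in order, and using Lemma~\ref{lem:psi} for the first, we obtain uniformly on $S$
\begin{equation}\label{eq:tight}
v_j\to v_*;\qquad c_j\sim\sigma_js_j;\qquad
\sigma_j\sim\alpha_j,\ \ s_j^2\sim q_j;\qquad
\alpha_j\sim Px_j;\qquad x_j\sim q_j .
\end{equation}
It follows that $x_j\sim q_j\sim m_j\sim\psi_*/(\kappa P^{2/3})\sim1/r$. Together with \eqref{eq:mass}, this proves (i).

The relation $\alpha_j\sim Px_j$ makes the last inequality in \eqref{eq:balance} asymptotically tight. Therefore
\[
g_j^2\sim|w_j|^2\sim\frac{\mu Px_j}\lambda\sim v_*\sqrt{\frac{rK}d},
\]
which proves (ii). In particular, $|g|^2\ge(\frac12-o(1))(\|W\|^2+|g|^2)$. Statement (iii) now follows from \eqref{eq:mass}, because $x_j,q_j\le3m_j$.

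Finally, for $j\in S$, both $h_j$ and $A_{Yj}/(v_*r)$ have second moment $(1+o(1))/r$. By \eqref{eq:tight}, their means are $o(r^{-1/2})$ and their correlation tends to one. Their mean squared difference is thus $o(1/r)$, uniformly on $S$. Summing over $S$ and using (iii) proves (iv).
\end{proof}

Each selected coordinate carries $\psi_*\approx0.529$ nats. The reason is the shape of $\psi(v)/v^{2/3}$. A coordinate used weakly pays too much penalty for what it carries, and a coordinate used strongly has only logarithmic returns. An optimum runs each of its coordinates at the scale $v_*$ and adds coordinates to carry more information.

In the usual normalization, the coordinates of $\sqrt d\,h$ have average square at most one, while those in $S$ have mean square $(1+o(1))d/r$. They are outliers whenever $d\gg\log K$.

The theorem also describes accessibility for the bounded receivers of \citet{rosario2026}. By (iii), a receiver of fixed Lipschitz constant that reads $h$ only outside $S$ is asymptotically constant in mean square. By (iv), one that reads all of $h$ is asymptotically a function of the label.

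\subsection{The same functions without a gain}

For balanced classes, let $\bar z$ be the average of the $K$ logits. The mean advantage of the correct logit is $T=\E(z_Y-\bar z)=\sum_jc_j$. Jensen's inequality, first over the incorrect classes and then over the data, gives the standard bound
\begin{equation}\label{eq:jensen}
\cL\ge\log\Bigl(1+(K-1)e^{-KT/(K-1)}\Bigr).
\end{equation}

Freeze $g=\mathbf1$, assume $d\ge K$, and first let the features vary freely. The receiver's penalty now depends only on $\|A\|$, and $T\le\|A\|/\sqrt K$. The optimal norm is positive, because near zero the loss can fall linearly while the penalty is quadratic. Equality in both bounds holds exactly when the rows of $A$ form a centered regular simplex, $h=a_Y/|a_Y|$, and $b$ is constant. This is the familiar optimality argument for neural collapse \citep{zhu2021,sukenik2025}. By Lemma~\ref{lem:realize} and compactness, the Transformer's minimizers approach such configurations as $\varepsilon\to0$.

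Thus two architectures with the same functions, data, loss and decay coefficient select representations of dimension $K-1$ and $(1+o(1))r\le(1.89+o(1))\log K$, respectively.

\subsection{Arbitrarily weak decay}

Theorem~\ref{thm:dimension} requires $\log(1/\mu)=o(\log K)$. Under weaker decay we do not obtain the constant, but logarithmically many coordinates still carry the prediction.

\begin{proposition}[Concentration under all weak decay]\label{prop:weak}
There is an absolute constant $K_0$ with the following property. Take an admissible setting with $K\ge K_0$, $d\ge17\log K$ and $0<\mu\le(\log K)^{-2}$. For sufficiently small $\varepsilon$, every global minimizer has $T>0$, and for each $\delta>0$ there is a set $S_\delta$ with
\[
|S_\delta|\le\frac{400\log K}{\delta^2},\qquad \sum_{j\notin S_\delta}|c_j|\le\delta T .
\]
\end{proposition}

\begin{proof}
Put $M=\log(K/\mu)$ and $n=\lceil16\log K\rceil$. Two independent uniform unit vectors in dimension $n$ have inner product above $1/2$ with probability at most $e^{-n/8}$. A union bound gives unit vectors $u_1,\dots,u_K\in\mathbf1^\perp$, supported on $n+1$ coordinates, with pairwise inner products at most $1/2$.

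With $h=u_Y$ and $a_k=2Mu_k$, the loss is at most $Ke^{-M}=\mu$. The balanced penalty is at most $2\mu M\sqrt{n+1}$. By Lemma~\ref{lem:realize}, every minimizer has
\[
\cJ\le10\mu M\sqrt{\log K}\le1
\]
when $K_0$ is large and $\varepsilon$ is small. Equation \eqref{eq:balance} gives $\sum_j\sigma_j\le10M\sqrt{\log K}$. Since $e^{\cL}-1\le2\cL$, Equation \eqref{eq:jensen} gives
\[
\frac{KT}{K-1}\ge M-\log\bigl(40M^{3/2}\bigr).
\]
Hence $T\ge M/2$ for large $K_0$.

Take $S_\delta=\{j:s_j\ge\delta/(20\sqrt{\log K})\}$. The size bound follows from $\sum_js_j^2\le1$. Outside this set, $\sum|c_j|\le\sum\sigma_js_j\le\delta M/2$.
\end{proof}

\subsection{Deep linear heads}

The capacity inequality also determines the optimal effective rank in the deep linear model with free features, studied under cross-entropy by \citet{garrod2024}. There the $K\times N$ logit matrix is a product $W_D\cdots W_1$, whose first factor contains the features. The objective is $\cL+\frac\lambda2\sum_l\|W_l\|^2$.

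\begin{corollary}[Optimal spectrum of a deep linear head]\label{cor:deep}
Fix $D\ge3$. Put $p=2/D$, $r=\log K/\psi(v^{(p)})$ and $\mu'=\frac{\lambda D}2(KN)^{1/D}$. Let $K\to\infty$ with balanced classes, inner widths at least $2r$, $\mu'\to0$ and $\log(1/\mu')=o(\log K)$. At every global minimizer, $(1+o(1))r$ singular values of the logit matrix equal $(v^{(p)}+o(1))\sqrt{KN}$. They carry all but a vanishing fraction of the sum of the $p$th powers of the singular values.
\end{corollary}

\begin{proof}
Write the singular values as $\bar v_j\sqrt{KN}$, and put $Q=\sum_j\bar v_j^p$. When the inner widths are at least the rank, the least penalty over factorizations is $\mu'Q$, by the variational formula for the Schatten quasi-norm \citep{dai2021}. The singular value decomposition presents the logits as a softmax receiver with $\sigma_js_j\le\bar v_j$. With $\kappa_p=\psi(v^{(p)})/(v^{(p)})^p$, Theorem~\ref{thm:capacity} gives
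\[
\log K-\cL\le\sum_j\psi(\bar v_j)\le\kappa_pQ .
\]

Apply Proposition~\ref{prop:code} with $v=v^{(p)}$ and an integer $r'\sim r$ chosen, as in the proof of Theorem~\ref{thm:dimension}, to make the loss at most $\mu'$. The logit matrix has rank at most $r'+3$ and satisfies $\sum_j\bar v_j\le r'v^{(p)}$. By concavity, $\kappa_pQ\le(1+o(1))\log K$ for this matrix.

A minimizer therefore has $\cL=o(\log K)$ and $\kappa_pQ\le(1+o(1))\log K$. Both displayed inequalities are then asymptotically tight. By Lemma~\ref{lem:psi}, all but a vanishing fraction of $Q\sim r(v^{(p)})^p$ comes from indices with $\bar v_j=v^{(p)}+o(1)$.
\end{proof}

\section{Coordinate selection under gradient flow}

The next theorem concerns the states that training reaches. It allows arbitrary width, depth, class frequencies and stabilizer, and it does not assume that the network can fit the data.

Call a producer \emph{freely rotatable} if $SO(d)$ acts smoothly on $\theta$ by linear isometries and $h_{R\theta}=Rh_\theta$. One example is any network ending in a dense layer followed by RMSNorm. Another is a PreNorm Transformer with RMSNorm whose internal normalizations have scalar gains or none. In the latter, rotate the embeddings, the shifts and every map that writes to the residual stream, and apply the inverse rotation in every map that reads from it.

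\begin{theorem}[Limits of training]\label{thm:flow}
Let the producer be real analytic in $\theta$, with $|h|\le1$. Gradient flow of $\cJ$ converges from every initialization. Let $n$ be the number of nonzero limiting gains, and evaluate $s_j$ at the limit.
\begin{enumerate}[label=(\roman*)]
\item If $s_j<\mu/2$, then
\[
g_j(t)^2+|w_j(t)|^2\le\exp\bigl(-2\lambda(1-2s_j/\mu)\,t+o(t)\bigr).
\]
If $g_j(0)^2>|w_j(0)|^2$, the gain is nevertheless nonzero at every finite time.
\item Always $n\le4/\mu^2$. If the objective ever falls to $H(Y)-\Delta$ with $\Delta>0$, then
\[
\boxed{\ 4\mu^2\Delta^2\le n\le\frac4{\mu^2}.\ }
\]
\item If the producer is freely rotatable, then for Lebesgue-almost every initialization the nonzero columns of the limiting $A$ are pairwise orthogonal, and
\[
\boxed{\ n\le K-1.\ }
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The flow preserves $\sum_kb_k$ and decreases $\cJ$, so it stays in a compact set. A bounded gradient trajectory of a real-analytic function converges to a critical point \citep{lojasiewicz1984}.

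Let $\mathsf e=e_Y-\operatorname{softmax}(z)$ be the prediction error, where $e_Y$ is the indicator vector of the label. Put $G_j=\sqrt d\,\E[\mathsf e\,h_j]\in\R^K$. The receiver evolves by
\begin{equation}\label{eq:flow}
\dot w_j=g_jG_j-\lambda w_j,\qquad \dot g_j=\ip{w_j}{G_j}-\lambda g_j .
\end{equation}

(i) At the limit, stationarity in $b$ gives $\E\mathsf e=0$. We may therefore replace $h_j$ by $\tilde h_j=h_j-\E h_j$ in $G_j$. Stationarity also gives $\E|\mathsf e_k|\le2\rho$, while $\sum_k|\mathsf e_k|\le2$ always. By Cauchy--Schwarz,
\[
|G_j|^2\le d\sum_k\E|\mathsf e_k|\;\E\bigl[|\mathsf e_k|\tilde h_j^2\bigr]\le4d\rho s_j^2=\Bigl(\frac{2\lambda s_j}\mu\Bigr)^2
\]
at the limit. Along the flow, \eqref{eq:flow} implies
\[
\frac d{dt}\bigl(g_j^2+|w_j|^2\bigr)\le-2\bigl(\lambda-|G_j(t)|\bigr)\bigl(g_j^2+|w_j|^2\bigr),
\]
\[
\frac d{dt}\bigl(g_j^2-|w_j|^2\bigr)=-2\lambda\bigl(g_j^2-|w_j|^2\bigr).
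\]
The first relation and convergence of $G_j(t)$ give the decay rate. The second shows that $g_j^2-|w_j|^2$ keeps its sign.

(ii) By (i), each surviving coordinate has $s_j^2\ge\mu^2/4$. Since $\sum_js_j^2\le1$, there are at most $4/\mu^2$ of them. For the lower bound, Theorem~\ref{thm:capacity} and \eqref{eq:balance} give, at the limit,
\[
\Delta\le\cU-\mu P\le\sum_{j:\,g_j\ne0}\bigl[\psi(\sigma_js_j)-\mu\sigma_j\bigr].
\]
If $s_j\le\mu$, the summand is nonpositive. Otherwise, choosing $t=1-\mu/s_j$ in \eqref{eq:psi} bounds it by $\frac12\log(s_j/\mu)\le s_j/(2\mu)$. Cauchy--Schwarz now gives $\Delta\le\sqrt n/(2\mu)$.

(iii) By \eqref{eq:flow}, every critical point has $g_j^2=|w_j|^2$. Suppose that at such a point $\ip{A_{\cdot j}}{A_{\cdot l}}\ne0$ for some $j\ne l$. Rotate these two columns by an angle $\varphi$, and rotate the producer so that the logits are unchanged. Keep the factorization balanced and the signs of the gains fixed. This defines a smooth parameter curve through the critical point.

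Along the curve, the squared norms of the two columns are $B\pm C(\varphi)$, where $B$ is constant and
\[
C(\varphi)=\tfrac12\bigl(|A_{\cdot j}|^2-|A_{\cdot l}|^2\bigr)\cos2\varphi+\ip{A_{\cdot j}}{A_{\cdot l}}\sin2\varphi .
\]
By \eqref{eq:group}, the objective is a constant plus $\lambda d^{-1/2}\chi(C(\varphi))$, where $\chi(C)=\sqrt{B+C}+\sqrt{B-C}$. Since $C'(0)\ne0$, criticality forces $\chi'(C(0))=0$. The second derivative at $\varphi=0$ is therefore
\[
\lambda d^{-1/2}\,\chi''(C(0))\,C'(0)^2<0 .
\]
So the Hessian of $\cJ$ has a negative eigenvalue.

We use the following result of \citet{lee2019}. For a $C^1$ map with everywhere invertible derivative, almost no orbit converges to a fixed point at which the derivative has an eigenvalue of modulus greater than one. Apply it to the time-one map of the flow. Almost every trajectory then converges to a point where the columns of $A$ are pairwise orthogonal. At a critical point $\lambda w_j=g_jG_j$, and $G_j\perp\mathbf1$. The nonzero columns thus lie in a space of dimension $K-1$.
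\end{proof}

Part (i) gives a geometric attenuation law for complete networks, of the kind that \citet{rosario2026} derives for a linear routing model. Under the stated initial condition, multiplication by $g$ remains invertible at every finite time, while its sensitivity to each low-variance coordinate decays exponentially.

If $\mu^2\log K$ is bounded below in Theorem~\ref{thm:dimension}, then both $r$ and the best possible improvement $\log K-\cJ_*$ have order $\mu^{-2}$. By (ii), every run that achieves a fixed fraction of that improvement ends with $\Theta(r)$ nonzero gains. All its other gains converge to exactly zero.

Part (iii) holds for every $\lambda>0$. It says that the surviving coordinate axes are right singular vectors of the readout. For two classes, the whole prediction passes through at most one coordinate. \citet{rudman2023} observed that a single outlier coordinate can suffice for binary tasks in fine-tuned language models, and \citet{elhage2023} point to adaptive optimizers as a source of privileged coordinates. The theorem identifies a mechanism that acts under ordinary gradient flow. Its rotation argument is related to the observation of \citet{argyriou2008} that minimizing a sum of column norms over orthogonal changes of features gives the nuclear norm.

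\section{Conclusion}

The capacity inequality prices the information that a softmax receiver obtains from each coordinate of a representation. A decayed normalization gain makes one scale per coordinate most economical. The optimal representation then uses about $1.889$ coordinates for each nat of usable information, and leaves the remaining width asymptotically empty. Removing the gain preserves every realizable function and restores the simplex of dimension $K-1$.

Gradient flow also selects coordinates, and the bounds above determine the order of their number for successful runs under sufficiently strong decay. Two questions remain open: which initializations reach the sharp count, and what replaces the constant $1.889$ when $\mu$ is polynomially small in $K$.

\appendix

\section{Realization by one PreNorm block}\label{app:realize}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Set all parameters of the later blocks to zero, so that they act as the identity. In the first block, set the shifts and all biases except the FFN hidden biases to zero. Set both gains to a small positive multiple of $\mathbf1$. We first compute the last position with $\varepsilon=0$.

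\emph{Separating the sequences.} Choose orthonormal $e,f\in\mathbf1^\perp$. Embed token $a$ as $\beta_af$ and position $l$ as $e+\gamma_lf$. The normalized sum has $e$-component proportional to $\phi(\beta_a+\gamma_l)$, where $\phi(x)=(1+x^2)^{-1/2}$. With zero queries and keys, one head can compute, up to a fixed nonzero factor,
\[
M_i=\frac1{n_i}\sum_{l=1}^{n_i}\phi\bigl(\beta_{X_i(l)}+\gamma_l\bigr),
\]
where $n_i$ is the length of sequence $X_i$.

For $i\ne i'$, the analytic function $M_i-M_{i'}$ of $(\beta,\gamma)$ is not identically zero. To see this, choose a position at which the two sequences differ, or which only one of them has, and send all other $\gamma_l$ to infinity. The remaining terms are nonzero for a suitable $\beta$. We may therefore choose $(\beta,\gamma)$ so that all $M_i$ are distinct.

Let the head write $\tau M_if$ to the residual stream, and let every other head write zero. Its value matrix may be arbitrarily small, since its output matrix can compensate. The last-position states become
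\[
U_i=e+\bigl(\beta_{X_i(n_i)}+\gamma_{n_i}+\tau M_i\bigr)f .
\]
They are distinct for all but finitely many $\tau$. Their normalizations are also distinct, because they all have $e$-component one.

\emph{Interpolating the code.} On these $N$ distinct inputs, choose $N$ hidden units whose activation matrix is invertible. Such units exist for every continuous nonpolynomial activation \citep[Theorem~5.1 and its proof]{pinkus1999}. Their weights and biases may be taken arbitrarily small. For ReLU this follows from homogeneity. For an analytic activation, the determinant is a nonzero analytic function of these parameters, so it is nonzero at points arbitrarily close to the origin. Choose the FFN output matrix so that the branch returns $u_i-U_i$. The final state is then $u_i$.

\emph{Shrinking the remaining parameters.} Multiply the embeddings and the two branch output matrices by a common factor $s>0$. Every residual state used above is multiplied by $s$, and no normalized state changes. For small $s$ we have $|\theta|\le\eta$.

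Finally, every normalization that influences the last position has a nonzero argument. With $\theta$ fixed, the representations therefore converge to the $u_i$ as $\varepsilon\to0$.
\end{proof}

For fixed $\varepsilon>0$, letting $s\to\infty$ in the same construction also realizes the code. Hence Theorem~\ref{thm:dimension} and Proposition~\ref{prop:weak} hold for any stabilizer if $\theta$ is given its own, sufficiently small, positive decay coefficient.

\end{document}
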